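# How many guesses of the weight are needed to learn from positive and unlabeled examples?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A statistical query learner can be run on positive and unlabeled data if the weight of the target concept is known. When only a lower bound on the weight is known, the scheme of Denis, Gilleron and Letouzey runs the learner on about 2/τ guesses, where τ is its tolerance. We prove that two runs suffice for every distribution-free learner, and that one does not. The reason is that a run on too small a guess either succeeds, or asks queries from which a region containing only positive instances can be built. This region reveals the weight. We also determine the cost of using r guesses. The tolerance needed is of order τ^{r/(r−1)}, and the exponent of 1/τ in the number of examples is 2 + 1/(2^{r−1} − 1). Both bounds are optimal for schemes which proceed by guessing. The number of additional queries is polynomial in log(1/τ) and in the number of queries of the learner. The method also removes the grid search from Kearns' simulation under classification noise of unknown rate.

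*Keywords:* PAC learning; Statistical query model; Positive and unlabeled examples; Class prior; Classification noise

## 1. Introduction

Suppose that we have a learning algorithm L designed for labeled data, but only positive and unlabeled examples to give it. If L uses its data only through statistical queries, a single number is missing: the weight w of the target concept, also called the class prior. Given w, every query can be answered.

Denis, Gilleron and Letouzey [4] showed that a lower bound on w is enough. Their scheme PL runs L on ⌈2/τ⌉ guesses of w, where τ is the tolerance of L, and selects one of the resulting hypotheses. Their implementation POSC4.5 makes only nine guesses and works well in their experiments. This contrast suggests two questions:

- How many runs of L does a general scheme need?
- Does a run on a wrong guess say anything about the right one?

At first sight the second answer is no. The specification of L promises nothing when the answers are wrong, so a bad hypothesis does not even show in which direction to move. Noise-tolerant simulations face the same difficulty. Those of Kearns [11] and of Aslam and Decatur [2] try a number of noise rates at least linear in 1/τ. We know of no published general simulation which avoids such a grid.

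Another line of work estimates w directly. The ratio of unlabeled to positive mass in a region is at least w, with equality on an *anchor set*, that is, a region free of negative instances [3,16]. Elkan and Noto [6] first train a classifier which treats unlabeled examples as negative, and then read the weight from its scores. Guarantees for such methods require an assumption on the data, such as an anchor set visible to a given kernel or classifier [8,14], or conditional independence [10]. Sample size bounds without knowledge of w are also known [12], but they do not convert a given efficient learner.

We show that no such assumption is needed if one examines the *queries* of L. When a run on too small a guess fails, some halfspace in its own queries is an anchor set. We give an efficient procedure which then finds the weight. The resulting dependence on τ is as follows.

| Runs of L | Tolerance of the oracles | Number of examples |
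|---|---|---|
| 1 | impossible | impossible |
| 2 | $\tau^2$ | $\tau^{-3}$ |
| $r\ge2$ | $\tau^{r/(r-1)}$ | $\tau^{-2-1/(2^{r-1}-1)}$ |

The tolerances hold up to absolute constants. The sample sizes omit logarithms and factors polynomial in r and in the number of queries of L. In particular, at the tolerance Θ(τ) used by PL, the right number of guesses is Θ(log(1/τ)). With about τ⁻² examples, O(log log(1/τ)) guesses suffice. The impossibility of one run holds for all black-box schemes. The matching lower bounds for r ≥ 2 hold for schemes which, like PL, base each run on a guess of the weight.

Section 2 fixes the models. Section 3 gives the scheme, its proof and the application to classification noise. Section 4 contains the lower bounds.

## 2. Learning models

### 2.1. Statistical query learners

Let X be a finite instance space, $f\subseteq X$ the target and D a distribution on X. Write

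$$w=D(f),\qquad P=D(\cdot\mid f),\qquad \nu=D-wP .$$

Thus ν is the restriction of D to the complement $\bar f$. For a measure μ, we write μ[g] for the integral of g. As in [4], we are given an accuracy ε and a number γ with $0<\gamma\le w$.

A *(q, τ)-learner at accuracy ε′* for a class $\mathcal C$ is a deterministic algorithm L which asks at most q sets $A\subseteq X$ and receives a pair of numbers for each. For every $f\in\mathcal C$ and **every** distribution D, if each pair is within τ of $(D(f\cap A),D(\bar f\cap A))$ in both components, then L outputs within its time bound a hypothesis h with $error(h)=D(f\Delta h)\le\varepsilon'$. This is the model of [4, Section 2.1]. In Section 3 we assume, without loss of generality, that $q\ge2$ and $\tau\le\varepsilon<1$.

### 2.2. Schemes using positive and unlabeled data

A *scheme* has access to P and D in one of two modes.

In *query mode*, it obtains P(A) and D(A) within a tolerance. These are the oracles PSTAT and ISTAT of [4]. For $g:X\to[-1,1]$, the values P[g] and D[g] can be obtained within σ from O(log(1/σ)) queries of tolerance σ/4: query the leading binary digits of (1+g)/2.

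In *example mode*, it draws independent examples from P and from D.

To treat both modes together, call a number an *(α, λ)-estimate* of μ[g] if its error is at most $\alpha(\mu[|g|]+\lambda)$. An estimate within σ is an (α, σ/α)-estimate. For α ≤ 1, Bernstein's inequality shows that the mean over $O(\log(1/\beta)/(\alpha^2\lambda))$ fresh examples is an (α, λ)-estimate with probability at least 1−β. Estimates are marked with hats, and estimates of probabilities are clipped to [0,1].

A *run with guess v* is an execution of L in which each query A is answered, within τ, by

$$\bigl(vP(A),\ D(A)-vP(A)\bigr).\tag{1}$$

A run which exceeds the query or time bound of L is stopped and returns a default hypothesis.

We select among hypotheses with the criterion $e(h)=2P(\bar h)+D(h)$ of [4]. It satisfies

$$e(h)-w=(2-w)P(\bar h)+\nu(h)\ \ge\ error(h).\tag{2}$$

Call h *good* if $e(h)-w\le\varepsilon/2$. Suppose a list contains a good hypothesis and e is estimated within ε/4 on the list. Then, by (2), the minimizer of the estimates has error at most ε.

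## 3. Learning with few guesses

### 3.1. A generic scheme with r runs

Let L be a (q, τ)-learner at accuracy $\varepsilon'=\gamma\varepsilon/4$, and put $t=\tau/2$. The scheme $PL_r$ is given in Fig. 1. Its first guess is the lower bound γ itself. Each later guess is computed from the queries of the preceding run.

> **Scheme $PL_r$**
>
> **parameters:** $1=\delta_1>\delta_2>\dots>\delta_r=t$
>
> 1. Set $v_1=\gamma$.
> 2. For $i=1,\dots,r$:
>    - Run L with guess $v_i$, estimating P(A) and D(A) within t/8. Let $h_i$ be its output.
>    - If $i<r$, apply WEIGHT to the sets asked in this run, with $\rho=t/\delta_i$ and $\Delta=\delta_{i+1}$. If it returns u, set $v_{i+1}=\max(\gamma,u-\delta_{i+1})$.
> 3. Estimate each $e(h_i)$ within ε/4 and output a minimizer.

*Fig. 1. Learning with r guesses.*

We now describe WEIGHT. Let $A_1,\dots,A_q$ be the sets asked, padded with empty sets if necessary. Let $\phi(x)\in\{0,1\}^q$ be their vector of indicators and let $p=P[\phi]$. The run has produced $\hat p$ with $\|\hat p-p\|_\infty\le t/8\le\rho/8$. Put

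$$z(x)=\phi(x)-\hat p\in[-1,1]^q .$$

WEIGHT looks for an anchor set of the form $\{x:\langle c,z(x)\rangle<\rho/2\}$. It uses the shallow-cut ellipsoid method [9, Section 3.3] in the following form. Given $E=\{c+My:\|y\|_2\le1\}\subset\mathbb R^q$ and $a\ne0$, one can compute an ellipsoid which contains

$$\{c+My:\ \|y\|_2\le1,\ \langle a,y\rangle\ge-\|a\|_2/(2q)\}\tag{3}$$

and has volume at most $e^{-\Omega(1/q)}\operatorname{vol}(E)$. This takes poly(q) real arithmetic operations, which we count at unit cost. Fix $J=O(q^2\log(q/\rho))$ such that, starting from the unit ball, J cuts leave less volume than a ball of radius $\rho/(8\sqrt q)$.

For an ellipsoid whose center satisfies $\|c\|_1\le1$, define

$$\theta(x)=\tfrac12\max\bigl(0,\ \rho/2-\langle c,z(x)\rangle\bigr),\qquad H=\{\theta>0\},\qquad \zeta(x)=\frac{M^{T}z(x)}{\|M^{T}z(x)\|_\infty}.$$

If z(x) = 0, let ζ(x) be the first basis vector. Partition H into 2q *cells*, according to the first coordinate at which $|\zeta_j(x)|=1$ and the sign of that coordinate.

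> **Procedure WEIGHT**
>
> Set $u=1$ and $\sigma=\rho\Delta/128$. For $\Lambda=1,\frac12,\frac14,\dots$, as long as $\Lambda>\Delta$, perform a *phase*:
>
> 1. Set $\alpha=\Lambda/(100q^{3/2})$. In query mode, set $\lambda=\sigma/\alpha$ and take estimates within σ. In example mode, set $\lambda=\rho/(16q)$ and take (α, λ)-estimates.
> 2. Choose a grid of $O(q^{5/2})$ points in $[u-\Lambda,u]\cap[0,1]$ which comes within α/(4q) of every point of this interval. Call SEARCH(s) for each grid point s.
> 3. Replace u by the minimum of u and all numbers recorded.
>
> Return u.
>
> **Procedure SEARCH(s)**
>
> Start with the unit ball. Repeat J times: compute a by the first rule which applies, stop if a = 0, and otherwise make the cut (3).
>
> - *Rule 0.* If $\|c\|_1>1$, set $a=-M^T\operatorname{sign}(c)$.
> - *Rule 1.* If some cell B has $\hat P(B)\ge3\lambda/2$, record $\hat D(B)/\hat P(B)+4\alpha$ and set $a=\hat D[1_B\zeta]-s\hat P[1_B\zeta]$.
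> - *Rule 2.* In query mode, record $(\hat D[\theta]+\sigma)/(\hat P[\theta]-\sigma)$ and set $a=M^T(\hat D[1_Hz]-s\hat P[1_Hz])$. In example mode, stop.

*Fig. 2. Recovering the weight from the queries of a run.*

WEIGHT never calls L, and the size of its grid does not depend on τ. Statistical query versions of rescaling and cutting-plane methods are known [5,7]. The difficulty here is that a cut requires statistics of ν, which depend on the unknown w. We show that a rough value of w gives a valid cut, unless the current region is so nearly pure that it improves the estimate of w.

### 3.2. Proof of the scheme

In the three lemmas, all estimates are assumed to have their stated accuracy. Put $G=\bar f$. A *ρ-witness* is a vector $c^*$ with

$$\|c^*\|_1\le1,\qquad\langle c^*,\phi(x)-p\rangle\ge\rho\quad\text{for all }x\in G .$$

The first lemma rests on a separation argument of the kind used for dense model theorems [15].

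**Lemma 1.** *Consider a run of $PL_r$ with guess v, where $\gamma\le v\le w\le v+\delta$ and $\delta\ge t$. If δ = t, its output is good. If δ > t, either its output is good or its queries have a (t/δ)-witness.*

**Proof.** By (2), h is good as soon as $\gamma P(\bar h)+\nu(h)\le\varepsilon'$. The answers given to L are within t/4 of (1).

If δ = t, they are within $t/4+t\le\tau$ of the correct answers for (f, D). Hence $wP(\bar h)+\nu(h)\le\varepsilon'$, and h is good.

Let δ > t and ρ = t/δ. We may assume G is nonempty, since otherwise 0 is a witness. If the $\ell_\infty$ distance from p to the convex hull of φ(G) exceeds ρ, the separation theorem gives a witness. Otherwise there is a distribution Q on G with $|Q(A_j)-P(A_j)|\le\rho$ for all j. Consider the probability distribution

$$D'=vP+\nu+(w-v)Q .$$

For every j we have $D'(f\cap A_j)=vP(A_j)$ and

$$\bigl|D'(\bar f\cap A_j)-\bigl(D(A_j)-vP(A_j)\bigr)\bigr|=(w-v)\,|Q(A_j)-P(A_j)|\le t .$$

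So every answer given in the run is legal for (f, D′). Since L must succeed under D′ too, the run was not stopped, and

$$vP(\bar h)+\nu(h)\le D'(f\Delta h)\le\varepsilon'.\qquad\square$$

The next two lemmas use only the bound on $\hat p-p$, the inequalities $0<\rho,\Delta\le1$, and the following property:

(∗) P and D are distributions, $w\in[0,1]$, and $\nu=D-wP$ is a nonnegative measure carried by G.

Define

$$W=\{c':\ \|c'\|_1\le1,\ \langle c',z(x)\rangle\ge\rho/2\ \text{ for all }x\in G\}.$$

**Lemma 2.** *Every number recorded by SEARCH is at least w. Suppose moreover that $|s-w|\le\alpha/(4q)$, and that W is nonempty and lies in the current ellipsoid. Then the current step either records a number at most $w+\Lambda/2$, or makes a cut which retains all of W.*

**Proof.** Write points of W as $c'=c+My$ with $\|y\|_2\le1$. Under Rule 0 nothing is recorded, and

$$\langle a,y\rangle=\|c\|_1-\langle\operatorname{sign}(c),c'\rangle>0 ,$$

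so the cut retains W.

Now let $\|c\|_1\le1$. Since $|\langle c,P[z]\rangle|\le\rho/8$ and $\theta\le3/4$, we have

$$P[\theta]\ge3\rho/16,\qquad P(H)\ge\rho/4 .\tag{4}$$

By the definition of W,

$$\langle c'-c,z(x)\rangle\ge2\theta(x)>0\qquad(c'\in W,\ x\in H\cap G).\tag{5}$$

*Rule 1.* As α ≤ 1/100, the inequality $\hat P(B)\ge3\lambda/2$ implies $P(B)\ge\lambda$. Therefore, whenever $|g|\le1_B$,

$$|\hat P[g]-P[g]|\le2\alpha P(B),\qquad|\hat D[g]-D[g]|\le\alpha\bigl(D(B)+P(B)\bigr).\tag{6}$$

Let $R=D(B)/P(B)=w+\nu(B)/P(B)$. By (6),

$$\frac{(1-\alpha)R-\alpha}{1+2\alpha}\le\frac{\hat D(B)}{\hat P(B)}\le\frac{(1+\alpha)R+\alpha}{1-2\alpha}.$$

The left side is at least $w-4\alpha$, so the record is at least w. If $\nu(B)\le\Lambda P(B)/4$, then R ≤ 2 and the right side is at most R + 8α. The record is then at most $w+\Lambda/4+12\alpha\le w+\Lambda/2$.

Otherwise $P(B)<4\nu(B)/\Lambda$. Put $a^*=\nu[1_B\zeta]$. By (6) and the assumption on s,

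$$\|a-a^*\|_\infty\le\alpha\nu(B)+5\alpha P(B)\le21\alpha\nu(B)/\Lambda ,$$

so $\|a-a^*\|_2\le0.21\,\nu(B)/q$. One coordinate of ζ is constantly 1 or constantly −1 on B. Hence $\|a^*\|_2\ge\nu(B)$, and $\|a\|_2\ge\nu(B)/2>0$. By (5), $\langle y,\zeta(x)\rangle>0$ on $B\cap G$, so $\langle a^*,y\rangle\ge0$. It follows that

$$\langle a,y\rangle\ge-0.21\,\nu(B)/q\ge-\|a\|_2/(2q),$$

and the cut retains W.

*Rule 2.* Every cell has $\hat P(B)<3\lambda/2$, hence $P(B)<2\lambda$. Thus $P(H)<4q\lambda$. In example mode this contradicts (4), so we are in query mode.

By (4), $P[\theta]-2\sigma\ge\rho/8$. The denominator of the record is therefore positive, and the record is at least $D[\theta]/P[\theta]\ge w$. If $\nu[\theta]\le3\sigma$, the record is at most

$$\frac{wP[\theta]+5\sigma}{P[\theta]-2\sigma}\le w+\frac{56\sigma}{\rho}\le w+\frac\Lambda2 .$$

Otherwise let $b=\hat D[1_Hz]-s\hat P[1_Hz]$. Since $|s-w|P(H)\le\alpha\lambda=\sigma$, we have $\|b-\nu[1_Hz]\|_\infty\le3\sigma$. Using (5) and $\|c'-c\|_1\le2$,

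$$\langle a,y\rangle=\langle b,c'-c\rangle\ge2\nu[\theta]-6\sigma>0 .$$

So a ≠ 0 and the cut retains W. □

**Lemma 3.** *WEIGHT takes $O(q^{11/2}\log(q/\rho)\log(2/\Delta))$ estimates. If a ρ-witness exists, it returns $u\in[w,w+\Delta]$.*

**Proof.** There are O(log(2/Δ)) phases, $O(q^{5/2})$ searches per phase, J steps per search and O(q) estimates per step.

Let $c^*$ be a witness. Then $\langle c^*,z(x)\rangle\ge7\rho/8$ on G. Hence W contains $(1-\rho/8)c^*+(\rho/8)y$ whenever $\|y\|_1\le1$. In particular, it contains a Euclidean ball of radius $\rho/(8\sqrt q)$.

We claim that $w\le u\le w+\Lambda$ at the start of each phase. This holds initially. If it holds for some phase, then some grid point s satisfies $|s-w|\le\alpha/(4q)$. By the choice of J, SEARCH(s) cannot retain W for J steps. By Lemma 2, it records a number at most $w+\Lambda/2$, and no search records a number below w. So the phase ends with $w\le u\le w+\Lambda/2$. The last phase has $\Lambda/2\le\Delta$. □

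**Proposition 4.** *Let L be a (q, τ)-learner for $\mathcal C$ at accuracy γε/4, and let r ≥ 2. With suitable parameters, $PL_r$ runs L exactly r times and outputs a hypothesis of error at most ε, for every $f\in\mathcal C$ and every D with $D(f)\ge\gamma$.*

*(a) In query mode, it makes $O(rq^{11/2}\log^3(q/\tau))$ queries of tolerance $2^{-11}\tau^{r/(r-1)}$.*

*(b) In example mode, it succeeds with probability at least 1−β using*

$$r\cdot\operatorname{poly}\Bigl(q,\log\frac r{\tau\beta}\Bigr)\cdot\tau^{-2-1/(2^{r-1}-1)}$$

*examples.*

*Outside the runs of L, it uses poly(q, log(1/τ)) operations and evaluations of queries or hypotheses of L per oracle call.*

**Proof.** Assume that all estimates are accurate and that no $h_i$ is good. We show by induction that $\gamma\le v_i\le w\le v_i+\delta_i$. This is clear for i = 1. If it holds for some i < r, Lemma 1 gives a witness. Lemma 3 then gives $w\le u\le w+\delta_{i+1}$, so it holds for i+1. Since $\delta_r=t$, Lemma 1 shows that $h_r$ is good, a contradiction. Hence some $h_i$ is good, and the output has error at most ε.

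For (a), take $\delta_i=t^{(i-1)/(r-1)}$. Every call to WEIGHT has $\rho\Delta=t^{r/(r-1)}$. Its queries on sets need tolerance

$$\sigma/4=t^{r/(r-1)}/512\ge2^{-11}\tau^{r/(r-1)} .$$

This tolerance also suffices for the runs and for the final selection. The number of queries follows from Lemma 3 and Section 2.2.

For (b), put $d=1+1/(2^{r-1}-1)$ and take $\delta_i=t^{d(1-2^{1-i})}$. Then $\delta_1=1$ and $\delta_r=t$, and every call to WEIGHT has $\rho\Delta^2=t^{1+d}$. Thus $1/(\alpha^2\lambda)=O(q^4t^{-1-d})$. Each of the other estimates needs $O(t^{-2})$ examples, up to the logarithmic confidence factor. Use fresh examples for each estimate and take a union bound. □

With r = O(log(1/τ)), the tolerance in (a) is Ω(τ), as for PL. The total number of queries is then poly(q, log(1/τ)), whereas PL makes on the order of q/τ.

### 3.3. Classification noise of unknown rate

In the model of Angluin and Laird [1], each label is flipped independently with an unknown probability η. The learner knows a number κ with $0<\kappa\le1-2\eta$.

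**Proposition 5.** *Let L be a (q, τ)-learner for $\mathcal C$ at accuracy κε/2, and let r ≥ 2. Then $\mathcal C$ can be learned under classification noise, with error at most ε and probability at least 1−β, using r runs of L and*

$$r\cdot\operatorname{poly}\Bigl(q,\log\frac r{\kappa\tau\beta}\Bigr)\cdot(\kappa\tau)^{-2-1/(2^{r-1}-1)}$$

*examples.*

**Proof.** Work on $X\times\{0,1\}$, where a query A of L amounts to the two sets $A\times\{1\}$ and $A\times\{0\}$. Let G be the graph of f and $D^0$ the law of a clean example. Let D now be the law of a noisy example, and P the law of a noisy example with its label reversed. For $w=\eta/(1-\eta)\le1-\kappa$, we have

$$D-wP=(1-w)D^0 ,$$

so (∗) holds.

Use Fig. 1 with $t=\kappa\tau/2$ and $v_1=0$. Let $v_{i+1}$ be the point of $[0,1-\kappa]$ nearest to $u-\delta_{i+1}$. With guess v, answer according to the estimates of $(D-vP)/(1-v)$.

Suppose $v\le w\le v+\delta$. If δ = t, the answers are within $5t/(4\kappa)\le\tau$ of those of $D^0$. If δ > t and there is no witness, take Q as in Lemma 1. The answers are then within the same distance of those of

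$$D'=\frac{(1-w)D^0+(w-v)Q}{1-v}.$$

This is a distribution of correctly labeled examples, and $D'\ge\kappa D^0$. In both cases the output has error at most ε/2 under $D^0$.

The proof of Proposition 4(b) therefore shows that some $h_i$ has error at most ε/2. A hypothesis h disagrees with a noisy label with probability $\eta+(1-2\eta)\,error(h)$. Estimate this within κε/4 for each $h_i$ and output a minimizer. □

## 4. Lower bounds on the number of runs

A scheme which knows the class could learn it without calling L, so the lower bounds concern *black-box* schemes. Such a scheme must work for every class and every learner. It is told q and τ. It executes L from the start a number of times, one run after another, and sees the sets asked and the outputs in full.

Its computation is unrestricted. In query mode it may make polynomially many queries in |X| and, as in [4], must succeed for all legal answers. Its tolerance, or its number of examples, does not depend on X. Below, o(1) refers to $|X|\to\infty$.

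A *guessing scheme* announces a guess before each run, chosen in any way from what it has seen. It succeeds if its answers agree with (1) within τ and its output has error at most ε. Both PL and $PL_r$ are guessing schemes.

We use Hoeffding's inequality for sampling without replacement in the following form.

(S) Split a set Y uniformly at random into a bounded number of blocks, each of prescribed size Ω(|X|). Fix ξ > 0, and let B be independent of the splitting. With probability $1-e^{-\Omega(|X|)}$, the density of B in every block is within ξ of its density in Y.

### 4.1. One run is not enough

**Proposition 6.** *For γ = 1/4 and ε = 1/10, no black-box scheme with one run succeeds with probability 2/3, in either mode, however it answers the queries of L.*

**Proof.** Divide X into fixed halves $X_1,X_2$, and divide each $X_j$ into random halves $F_j,G_j$. Consider two situations, in which D is uniform on each of the four blocks and has the following masses.

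| | Target | $F_1$ | $G_1$ | $F_2$ | $G_2$ |
|---|---|---|---|---|---|
| Situation 1 | $f_1=X_1\cup F_2$ | 1/8 | 1/8 | 1/4 | 1/2 |
| Situation 2 | $f_2=F_1\cup F_2$ | 1/8 | 1/8 | 1/8 | 5/8 |

At accuracy ε′, the learner uses τ = ε′/2 and asks $X_1$. If the second component of the answer is at most τ, it outputs $f_1$. Otherwise it outputs ∅ in situation 1 and $f_2$ in situation 2.

In situation j this is a learner for $\{f_j\}$ under every distribution. For $f_1$, the second component of a legal answer is always at most τ. For $f_2$, a legal value at most τ implies that $f_1\Delta f_2=G_1$ has mass at most 2τ.

In both situations $P(X_1)=1/2$ and $D(X_1)=1/4$. In query mode, let the oracles answer as if P and D were uniform on each half whose splitting has not been revealed. By (S), these answers are legal with probability 1−o(1). In example mode, repetitions have probability o(1), so the laws of the samples in the two situations are within o(1) in total variation.

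Hence the probability that the scheme gives L a second component at most τ is the same in both situations, up to o(1). If it does so in situation 2, L reveals nothing about the splitting of $X_1$. By (S), applied to the unsampled points, the error is then at least 1/8−o(1). If it does not do so in situation 1, L reveals nothing about the splitting of $X_2$, and the error is at least 1/4−o(1). So in one of the situations the scheme fails with probability at least 1/2−o(1). □

### 4.2. The tolerance is optimal

From now on γ = 1/2, ε = 1/5 and r ≥ 2. Split X at random into equal blocks $K_1,\dots,K_r,F,G$. Put $S_i=K_1\cup\dots\cup K_i$, with $S_0=\emptyset$, and let $f=X\setminus G$.

Given $0=R_0\le R_1\le\dots\le R_r\le1/2$, let P be uniform on each block, with $P(S_i)=R_i$ and $P(F)=1-R_r$. For $w\in[1/2,3/4]$, let D be the sum of wP and the uniform measure of mass 1−w on G. Then $D(F),D(G)\ge1/4$.

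The learner asks $S_1,\dots,S_r$ in order. As soon as the second component of an answer exceeds τ in absolute value, it stops and outputs ∅. If this never happens, it outputs f. Since every $S_i$ lies in f, this is an (r, τ)-learner for {f} at any accuracy. By (1), a run with guess v can get past $S_i$ only if

$$|w-v|\,R_i\le2\tau .\tag{7}$$

In the *truncated execution* of a scheme, the i-th run is made to output ∅ after its i-th query, if it has not stopped before. This execution has two properties.

1. Suppose that for every i its i-th guess $v_i$ violates (7). Then the real execution either coincides with it or gives an answer not allowed by (1). This follows by induction on the runs.
2. Its runs reveal nothing about the splitting of $F\cup G$. A hypothesis whose densities in F and G are within ξ of a common value has error at least 1/4−ξ.

**Proposition 7.** *A guessing scheme with r runs in query mode, with tolerance σ ≤ τ, must have*

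$$\sigma<9\tau(72\tau)^{1/(r-1)}\le648\,\tau^{r/(r-1)} .$$

*In particular, tolerance Θ(τ) requires Ω(log(1/τ)) guesses.*

**Proof.** Suppose the first inequality fails. Set

$$\ell_i=\tfrac14\Bigl(\frac{\sigma}{9\tau}\Bigr)^i\quad(i\ge0),\qquad R_i=\frac{9\tau}{\ell_{i-1}}=\frac{\sigma}{\ell_i}\quad(i\ge1).$$

Then $R_r=36\tau(9\tau/\sigma)^{r-1}\le1/2$.

We construct oracle answers for the truncated execution. Start with $I_0=[1/2,3/4]$. When $v_i$ is announced, let $I_i$ be the subinterval of length $\ell_i$ at the end of $I_{i-1}$ farther from $v_i$. For every $w\in I_i$,

$$|w-v_i|R_i\ge\ell_{i-1}R_i/4>2\tau .$$

Let $w_i$ be the midpoint of $I_i$. While exactly i guesses have been announced, answer a query B by

$$\hat P(B)=P(B\cap S_i)+(1-R_i)b,\qquad\hat D(B)=w_iP(B\cap S_i)+(1-w_iR_i)b,$$

where b is the density of B in $X\setminus S_i$.

Up to this point the execution depends on the partition only through $K_1,\dots,K_i$. Apply (S) with $\xi=\min(\sigma/2,1/100)$ to all queries and to the final hypothesis. With probability 1−o(1), each answer has error at most $\xi+R_i\ell_i/2\le\sigma$, simultaneously for all $w\in I_i$.

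Choose w in the last interval. All the answers are legal, and every guess violates (7). By the two properties above, the scheme fails. □

### 4.3. The number of examples is optimal

The recurrence in the next proof, like the schedule in Proposition 4(b), has the form familiar from batched bandit problems [13].

**Proposition 8.** *Suppose that a guessing scheme with r runs uses at most m examples of each kind, where m ≥ 1/τ, and succeeds with probability at least 2/3. Then*

$$m=\Omega\bigl(r^{-2}\,\tau^{-2-1/(2^{r-1}-1)}\bigr).$$

**Proof.** Put $k=(96r\tau)^2m$, $R_1=48r\tau$ and $R_i=\sqrt{kR_{i-1}}$ for i ≥ 2. Since $k\ge R_1$, this sequence is nondecreasing. Suppose that $R_r\le1/2$. Draw w uniformly from [1/2, 3/4] and consider the truncated execution.

The guess $v_i$ depends only on the samples, on $K_1,\dots,K_{i-1}$ and on the coins of the scheme. Condition on these blocks. The examples outside $S_{i-1}$ are within o(1), in total variation, of independent uniform points of $X\setminus S_{i-1}$. The conditional law of an example inside $S_{i-1}$ does not depend on w, and neither does the law of the positive sample. So, up to o(1), $v_i$ is obtained by a randomized rule independent of w from the number of unlabeled examples in $S_{i-1}$.

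This number has the binomial law $\pi_w$ with parameters m and $wR_{i-1}$. By the Cauchy–Schwarz inequality and the formula for its Fisher information,

$$\sum_j|\partial_w\pi_w(j)|\le\sqrt{\frac{mR_{i-1}}{w(1-wR_{i-1})}}\le2\sqrt{mR_{i-1}} .$$

Integrating over w gives $\sum_j\max_w\pi_w(j)\le1+\frac12\sqrt{mR_{i-1}}$. The density of w is 4, and (7) confines w to an interval of length $4\tau/R_i$ around $v_i$. Hence

$$\Pr\bigl[\,|w-v_i|R_i\le2\tau\,\bigr]\le\frac{16\tau}{R_i}\Bigl(1+\tfrac12\sqrt{mR_{i-1}}\Bigr)+o(1)\le\frac1{3r}+o(1).$$

For i ≥ 2, the last step uses $mR_{i-1}\ge1$.

Thus every guess violates (7) with probability at least 2/3−o(1). By (S), applied to the unsampled points of $F\cup G$, the truncated execution has error above 1/5 with probability 1−o(1). The real scheme therefore succeeds with probability at most 1/3+o(1), a contradiction.

It follows that $R_r>1/2$. With $n=2^{r-1}-1$ we have $R_r^{\,n+1}=k^nR_1$, so

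$$k>\tfrac14(48r\tau)^{-1/n}\ge\tau^{-1/n}/384 .$$

The bound on m follows from the definition of k. □

## 5. Conclusion

A lower bound on the weight allows any statistical query learner to be used on positive and unlabeled data with two runs, and two is the minimum for a black-box scheme. Further guesses reduce the precision required of the data, at the rates given by Propositions 4, 7 and 8.

These results have three limitations. First, the overhead of WEIGHT is a polynomial of high degree in q, so the total number of queries improves on PL only when 1/τ is large compared with that overhead. Second, Lemma 1 chooses the distribution D′ after the run. It therefore needs a learner which is correct under every distribution and for all legal answers, and it does not cover randomized learners which may fail or heuristics such as C4.5. Third, Propositions 7 and 8 concern guessing schemes. We do not know whether a scheme which changes its way of answering during a run can achieve two runs at tolerance Θ(τ).
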